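# Reduced Error Pruning of Greedy Trees: Pruning Probability and Linear Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees have been observed to grow linearly with the sample size even after pruning. Elomaa and Kääriäinen (2001) bounded the probability that Reduced Error Pruning turns a tree fitting pure noise into a single leaf. Their bound decays exponentially in the number of so-called safe nodes, and it yields decay in the sample size under a conjecture on that number.

We prove bounds that need no such conjecture, for trees grown on continuous attributes by the Gini index or by information gain. Suppose that there are $t$ training examples and $n$ pruning examples, and that the class is positive with probability $p$ independently of the attributes. If $n(2p-1)^2$ is at most a suitable constant times $t$, then the pruned tree has $\Omega(\min\{n,t\})$ leaves with high probability, and it is a single leaf with probability $e^{-\Theta(\min\{n,t\})}$. The condition on $n$ is optimal up to the constant. We also find the exact exponent when $n/t\to0$.

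The analysis extends to data with relevant attributes. For example, under a logistic model with Gaussian attributes the pruned tree grows linearly for every fixed ratio $n/t$.

## 1. Introduction

A decision tree learner first fits a tree to the training data and then prunes it. Pruning is meant to remove the structure that noise has created, but experiments show that the pruned tree often keeps growing in proportion to the sample long after its accuracy has stopped improving (Catlett, 1991; Oates & Jensen, 1997). Attempts to explain this have concentrated on *Reduced Error Pruning*, or REP (Quinlan, 1987).

The strongest explanation that we know of is due to Elomaa and Kääriäinen (2001). It leaves two gaps. First, their bound depends on a shape parameter of the tree, whose growth under actual splitting criteria is only conjectured. Second, the bound says that the output is unlikely to be a single leaf, whereas the observation to be explained is that the output has linear size.

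In this paper we analyze growing and pruning together. Let $L$ be the number of leaves that REP leaves in a greedy tree fitted to pure noise, and let $p\ge1/2$ be the probability of the majority class. Our main result, Theorem 8, states that

$$\mathbf{Pr}\{L\le c\min\{n,t\}\}\le Ce^{-c\min\{n,t\}}\qquad\text{whenever } n(2p-1)^2\le\Lambda t .$$

The positive constants $c,C,\Lambda$ depend only on the number of attributes and on a lower bound for $1-p$. The attributes may depend on each other arbitrarily, and subtrees that receive no pruning examples are allowed. The order of the exponent is optimal. Theorem 9 shows further that $\mathbf{Pr}\{L=1\}^{1/n}\to p$ when $n\to\infty$ and $n/t\to0$.

The main work goes into a property of greedy growing. On any point set with random labels, the number of nodes that hold many examples is only a small fraction of the sample size. We show that some such property is needed, since REP removes almost all of certain other trees that fit the same data.

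Section 2 fixes the algorithms and Section 3 recalls the earlier analyses. Section 4 treats an arbitrary fixed tree, and Section 5 studies the shape of greedy trees. The main bounds and their limitations appear in Section 6. Section 7 admits relevant attributes. Sections 8 and 9 contain related work and conclusions.

## 2. The Growing and Pruning Algorithms

An example is a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$. We write $\mu$ for the distribution of $X$ and put $\eta(x)=\mathbf{Pr}\{Y=1\mid X=x\}$. The Bayes error is $R^*=\int\min\{\eta,1-\eta\}\,d\mu$. The data is *pure noise* if $\eta$ is a constant $p$, and we then write $q=1-p$.

The $t$ training examples and the $n$ pruning examples are independent and identically distributed. We assume that each attribute has a continuous distribution function. Accordingly, no two points in any finite set considered below agree on an attribute. Throughout, $0<\beta\le1/2$.

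### 2.1 Greedy Growing

Each internal node compares one attribute with a threshold. The inputs that reach a node form its *cell*, which is a *box*, that is, a product of $d$ intervals. The *mass* of a node is the $\mu$-measure of its cell.

Let $\phi(m)$ be either $m(1-m)$ or the binary entropy in nats. Suppose that a split divides $N$ examples with mean label $m$ into nonempty parts of sizes $i$ and $N-i$, with means $m_0$ and $m_1$. Its *gain* is

$$N\phi(m)-i\phi(m_0)-(N-i)\phi(m_1)=iD(m_0,m)+(N-i)D(m_1,m).$$

Here $D$ is the squared difference or the binary Kullback–Leibler divergence, respectively. In both cases

$$(x-m)^2\le D(x,m)\le\frac{(x-m)^2}{m(1-m)}. \tag{1}$$

Hence, if $\Delta$ is the sum of $y-m$ over a part with $i$ examples, then

$$\text{gain}\ge\Delta^2/i. \tag{2}$$

A *greedy tree* applies a split of maximum gain at every node that contains both classes. A node with only one class is a leaf with that label. Ties, and the position of a threshold between two neighboring values, may be settled in any way that depends only on the training set.

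### 2.2 Reduced Error Pruning

A *pruning* of a tree $T$ replaces some subtrees by leaves. In a *labeled pruning* the new leaves have arbitrary labels and the original leaves keep theirs.

We analyze the version of REP fixed by Elomaa and Kääriäinen (2001, Table 1). It works bottom-up and replaces a subtree by a leaf, labeled by the majority of its pruning examples, whenever this does not increase the number of errors on the pruning set. By their Theorem 1, *no labeled pruning makes fewer errors on the pruning set than the output of REP*. We denote the number of leaves of the output by $L$.

There are at most $4^{\ell-1}$ binary tree shapes with $\ell$ leaves. Therefore a fixed tree has at most $8^s$ labeled prunings with at most $s$ leaves.

## 3. Previous Work

Oates and Jensen (1999) built a statistical model of REP at a node that fits noise. In their model, pruning below the node makes it unlikely that the node itself is pruned.

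Elomaa and Kääriäinen (2001) removed most of the assumptions of that model. A node is *safe* if it has a leaf as a child and none of its proper ancestors does. They showed that a tree can collapse into a leaf only if all safe nodes agree on the majority class. For pure noise with $p>1/2$ and $k$ safe nodes, each receiving a pruning example, they derived the bound

$$\Phi\left((p-\tfrac12)\sqrt{\frac{2n}{kpq}}\right)^{k/2} \tag{3}$$

on the pruning probability, where $\Phi$ is the standard normal distribution function. As they note, the derivation neglects ties and the possibility of a negative overall majority. They treat empty safe nodes approximately, assuming that all safe nodes have equal mass.

They also proved that, for one uniformly distributed attribute, an *unpruned* tree that fits noise has linear expected size. They conjectured that $k$ grows linearly too. This does not follow from size, because a single leaf attached to the root makes $k=1$. Our analysis of greedy trees does not use safe nodes, and it neither proves nor needs the conjecture.

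## 4. Basic Properties of the Pruned Tree

In this section $T$ is any fixed tree. Let $\pi(m)$ be the probability that at least half of $m$ pure noise labels are positive, with $\pi(0)=1$. Expression (3) is an estimate of the product of $\pi$ over the safe nodes. We first show that the same product controls the size of the output.

**Theorem 1** *Fix the attribute values of the pruning examples, and let the safe nodes receive $n_1,\dots,n_k\ge0$ of them. For pure noise with $p\ge1/2$ and every $s\ge1$,*

$$\mathbf{Pr}\{L\le s\}\le16^s\prod_{i=1}^k\pi(n_i).$$

**Proof** Suppose that a safe node lies at or below a leaf $v$ of the output. Then at least half of its pruning examples have the label of $v$. Otherwise we would make fewer errors by cutting at the safe nodes under $v$ and giving each its majority label.

Fix a labeled pruning with at most $s$ leaves. At most $s$ safe nodes are internal in it. The others satisfy the above requirement independently, with probabilities at most $\pi(n_i)$. Since $\pi\ge1/2$, this pruning is the output with probability at most $2^s\prod_i\pi(n_i)$. Now sum over the at most $8^s$ candidates. □

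For greedy trees we use a criterion that tolerates leaves near the root.

**Lemma 2** *Suppose that the expected number of errors of the output on the pruning set is at most $n(R^*-g)$, where $g>0$. Then $\mathbf{Pr}\{L\le s\}\le2\cdot8^se^{-g^2n/2}$ for all $s\ge0$.*

**Proof** We use the bounded differences inequality (McDiarmid, 1989). If changing one of $m$ independent arguments changes $f$ by at most $w$, then

$$\mathbf{Pr}\{f-\mathbf Ef\ge x\}\le e^{-2x^2/(mw^2)}. \tag{4}$$

The error count of the output is a minimum over labeled prunings, so one example changes it by at most 1. It therefore exceeds $n(R^*-g/2)$ with probability at most $e^{-g^2n/2}$.

A fixed labeled pruning has expected error count at least $nR^*$. Its error count is thus at most $n(R^*-g/2)$ with probability at most $e^{-g^2n/2}$. A union bound over the labeled prunings with at most $s$ leaves completes the proof. □

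## 5. The Shape of a Greedy Tree

To apply Lemma 2 we need many internal nodes of mass $O(1/t)$, because their majority labels adapt to the pruning set. Keeping these nodes means keeping the original leaves attached to their ancestors, and such leaves may carry the minority label. We show that those leaves have small total mass.

### 5.1 Preliminaries

A *direction* is the increasing or decreasing order of one attribute, so there are $2d$ directions. The two parts of a split are prefixes in opposite directions.

We use the following consequence of symmetrization and Dudley's entropy bound, together with the fact that boxes have VC dimension $2d$ (see Devroye & Lugosi, 2001, Chapters 3–4). If the points of a finite set $E$ carry independent centered variables $\xi_x\in[-1,1]$, then

$$\mathbf E\sup_{Q\text{ a box}}\Big|\sum_{x\in E\cap Q}\xi_x\Big|\le C_*\sqrt{d|E|}, \tag{5}$$

where $C_*$ is an absolute constant.

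We also need to count small forests. Put $\psi(\alpha)=\alpha\ln(16ed(1+1/\alpha))$. This function is increasing and tends to 0 with $\alpha$.

**Lemma 3** *Fix disjoint root sets with at most $N$ points in total. Consider the forests of decision trees on these roots that have at most $\alpha N$ leaves, possibly empty, each carrying one of four marks. Identify forests that have the same shape, marks, and point sets at the nodes. There are at most $e^{\psi(\alpha)N}$ such forests.*

**Proof** Let $\ell=\lfloor\alpha N\rfloor$. Listing the node types in preorder gives a prefix-free code of length at most $2\ell$, so there are at most $4^\ell$ shapes. There are at most $d^\ell$ choices of attributes, $4^\ell$ choices of marks, and $\binom{N+\ell}{\ell}\le(e(1+N/\ell))^\ell$ choices of leaf sizes. The leaf sizes determine all node sizes. The node sizes and attributes then determine the point sets from the roots downward. □

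### 5.2 Splits That Remove Few Examples

Fix an integer $J\ge1$ and a number $\zeta\in(0,1/2)$. A set $W$ of $r$ labeled points is *quiet* in a direction $f$ if there are a box $Q$ and a labeled set $B$ such that

- $|W\setminus Q|\le\zeta r$, and $W\cap Q$ is a prefix of $B$ in direction $f$;
- $|B|>r$ and $B$ contains both classes; and
- some split of $B$ with maximum gain has a part of at most $J$ points.

Since $Q$ and $B$ are quantified, quietness depends only on the points and labels of $W$.

**Lemma 4** *Given $d,\beta,J$ and $\varepsilon\in(0,1)$, there are $\zeta$ and $r_*\ge2J$ with the following property. If $r\ge r_*$ fixed points receive independent Bernoulli$(p)$ labels, where $p\in[\beta,1-\beta]$, then they are quiet in a given direction with probability at most $\varepsilon$.*

**Proof** Let $W_i$ consist of the first $i$ points of $W$, and let $\xi(U)$ be the sum of $y-p$ over a set $U$. Put

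$$a=\varepsilon^{-1/2},\qquad h=8J/\beta+4J^2,\qquad C_0=3\sqrt h+2a+3.$$

We choose $\gamma\in(0,1)$ and $\zeta$ so that, for large $r$, each of the following fails with probability at most $\varepsilon/3$.

(a) $|\xi(W)|\le a\sqrt r$.

(b) $|\xi(W_i)|>C_0\sqrt i$ for some $i$ with $\gamma r\le i\le r$.

(c) $|\xi(W_i\setminus Q)|\le\sqrt{\gamma r}$ for all $i$ and all boxes $Q$ with $|W\setminus Q|\le\zeta r$.

Chebyshev's inequality gives (a).

For (b), let $\gamma=2^{-k-1}$ and consider $i=2^l\lceil\gamma r\rceil$ for $0\le l<k$. If (b) fails, each of the $k$ independent sums $\xi(W_{2i}\setminus W_i)$ has absolute value at most $3C_0\sqrt i$. The central limit theorem holds uniformly for $p\in[\beta,1-\beta]$. So for large $r$ each of these events has probability at most $1-\pi_0$, where $\pi_0>0$ depends only on $C_0$ and $\beta$. Choose $k$ with $(1-\pi_0)^k\le\varepsilon/3$.

For (c), let $E$ contain the first $\lfloor\zeta r\rfloor$ points of $W$ in every direction, so that $|E|\le2d\zeta r$. A point outside $Q$ lies beyond a face of $Q$, as do all points that precede it in the corresponding direction. Hence $W\setminus Q\subseteq E$, and

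$$\xi(W_i\setminus Q)=\xi(E\cap W_i)-\xi(E\cap W_i\cap Q).$$

Both terms are sums over the intersection of $E$ with a box. By (5) and Markov's inequality, (c) fails with probability at most $2C_*d\sqrt{2\zeta/\gamma}$. Choose $\zeta$ to make this at most $\varepsilon/3$.

Now suppose that (a)–(c) hold and that $Q$ and $B$ witness quietness. Let $m$ be the mean label of $B$. We have $|W\cap Q|\ge r/2$ and $|\xi(W\cap Q)|\le(a+1)\sqrt r$. For large $r$ the mean label of $W\cap Q$ therefore lies in $[\beta/2,1-\beta/2]$.

*(i): The maximum gain in $B$ is at most $h$.* For the Gini index it is at most $2J$. For entropy put $\ell=-\ln\min\{m,1-m\}$. The part with at most $J$ points contributes at most $J\ell$ to the gain. The other part has at least $|B|/2$ points, and $m(1-m)\ge1/(2|B|)$, so by (1) it contributes at most $4J^2$. Comparing with the split that cuts off $W\cap Q$ gives

$$\frac r2\Big(\frac{\beta\ell}2-\ln2\Big)\le J\ell+4J^2.$$

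For $r\ge\max\{8J/\beta,8J^2\}$ this implies $\ell\le8/\beta$, which proves (i).

*(ii): This contradicts (b).* Each $W_i\cap Q$ is a proper prefix of $B$. By (2) and (i), the sum of $y-m$ over it has absolute value at most $\sqrt{hi}$. Taking $i=r$ yields $|m-p|\le2(\sqrt h+a+1)/\sqrt r$. Thus, for $\gamma r\le i\le r$,

$$|\xi(W_i)|\le\sqrt{hi}+i|m-p|+\sqrt{\gamma r}\le C_0\sqrt i. \qquad\square$$

### 5.3 The Number of Large Nodes

Lemma 4 concerns a fixed set, whereas the nodes of a greedy tree depend on the labels. Moreover, splits on one attribute delete points from the orders of the others. The next proof finds a scale at which such deletions are rare and the relevant sets have a short description.

**Theorem 5** *Given $d,\beta$ and $\varepsilon>0$, there are $K,c,C>0$ with the following property. Fix disjoint root sets with $N$ points in total, and give the points independent Bernoulli$(p)$ labels, where $p\in[\beta,1-\beta]$. With probability at least $1-Ce^{-cN}$, every forest of greedy trees on these roots has at most $\varepsilon N$ nodes with more than $K$ points.*

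**Proof** It suffices to obtain the bound $(10d+2)\varepsilon N$ for $\varepsilon<1$. Take $J=\lceil1/\varepsilon\rceil$, take $\zeta$ and $r_*$ from Lemma 4, and put $H=\lceil2d/(\varepsilon\zeta)\rceil$. Starting with $R_0=1$, define $r_j=\lceil\max\{r_*,2R_j/\zeta\}\rceil$, and let $R_{j+1}$ be a multiple of $R_j$ so large that

$$R_{j+1}\ge5r_j/\varepsilon\qquad\text{and}\qquad\psi\big(10(d+1)/R_{j+1}\big)\le\varepsilon^2/r_j^2. \tag{6}$$

Put $K=R_H$. We identify a node with its set of points and call it *large* if it has more than $K$ points.

There are at most $N/J$ large leaves, and at most $N/J$ nodes whose children both have more than $J$ points. Every other large node *trims*, meaning that it cuts off a prefix of at most $J$ points in some direction. We show that at most $5\varepsilon N$ large nodes trim in each direction.

*(i): Segments and slabs.* Partition the large nodes into maximal downward paths in which every node but the last has exactly one large child. There are at most $N/K$ minimal large nodes, and hence at most $2N/K$ paths. A *segment of level $j$* consists of the nodes $B$ of one path that share a value of $\lfloor|B|/R_j\rfloor$. Each segment of level $j$ lies within one of level $j+1$.

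The points lost along different paths are disjoint, since they belong to distinct maximal nodes that are not large. So the number of segments of level $j$ is at most $N/R_j+4N/K\le5N/R_j$.

Let $B_\sigma$ and $B'_\sigma$ be the first and last nodes of a segment $\sigma$, and put $U_\sigma=B_\sigma\setminus B'_\sigma$. At level $j$ the sets $U_\sigma$ are disjoint and have fewer than $R_j$ points each. The *slab* $V_\sigma^f\subseteq U_\sigma$ consists of the points of $B_\sigma$ that precede all of $B'_\sigma$ in direction $f$.

Let $V_j^f$ be the union of the slabs of level $j$ in direction $f$. Then $V_j^f\subseteq V_{j+1}^f$. Hence some $j<H$ satisfies

$$\sum_f|V_{j+1}^f\setminus V_j^f|\le2dN/H\le\varepsilon\zeta N. \tag{7}$$

*(ii): Few windows are quiet.* Fix any $j<H$ and any direction $f$. A *window* is a set of $r_j$ points that are consecutive in direction $f$ within a slab $V_\sigma^f$ of level $j+1$.

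We encode these slabs by a small forest. Replace the passage from $B_\sigma$ to $B'_\sigma$ by $2d$ tests, one for each direction in a fixed order. Each test sends to a leaf the remaining points that precede all of $B'_\sigma$. Exactly $B'_\sigma$ remains, because it is the intersection of $B_\sigma$ with a box. Keep the split at $B'_\sigma$, if there is one, and turn its children into leaves unless they are large. Discard the roots that are not large.

The resulting forest determines all pairs $(B_\sigma,B'_\sigma)$ and has at most $10(d+1)N/R_{j+1}$ leaves. By Lemma 3 and (6), the family of slabs is one of at most $e^{\varepsilon^2N/r_j^2}$ families, which are fixed before the labels are drawn.

For a fixed family the expected number of quiet windows is at most $\varepsilon N$, and one label affects at most $r_j$ windows. By (4), more than $2\varepsilon N$ windows are quiet with probability at most $e^{-2\varepsilon^2N/r_j^2}$. Take a union bound over the families, over $j$, and over $f$. With probability at least $1-Ce^{-cN}$, there are at most $2\varepsilon N$ quiet windows in every case. We assume this from now on.

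*(iii): Most trimming nodes give quiet windows.* Take $j$ from (7), write $r=r_j$, and fix $f$. Let $B$ trim in direction $f$, let $\sigma$ be its segment of level $j+1$, and put $V=V_\sigma^f$. Let $a(B)$ be the number of points of $V$ that precede all of $B$.

If $B$ is not last in $\sigma$, its first point belongs to $V$ and precedes all later nodes of $\sigma$. So the nodes of $\sigma$ that trim in direction $f$ have distinct values $a(B)$. At most $r$ of them have $a(B)>|V|-r$. By (6), there are at most $\varepsilon N$ such nodes over all segments, and we discard them.

To each remaining $B$ assign the window $W$ at positions $a(B)+1,\dots,a(B)+r$ of $V$. These windows are distinct. Since $V$ is a prefix of $B_\sigma$, the set $W\cap B$ is a prefix of $B$.

Let $\tau$ be the segment of level $j$ containing $B$, and consider $x\in W\setminus B$. If $x\in B_\tau$, then $x\in U_\tau$, and there are fewer than $R_j\le\zeta r/2$ such points. If $x\notin B_\tau$, we claim that $x\notin V_j^f$. Otherwise $x$ lies in the slab of a segment $\tau'$ of level $j$. The sets $U_\sigma$ of level $j+1$ are disjoint, so $\tau'$ lies within $\sigma$. It comes before $\tau$ because $x\notin B_\tau$. But then $x$ precedes all of $B\subseteq B'_{\tau'}$, contrary to the definition of $W$.

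A point lies in at most $r$ windows. By (7), at most $2\varepsilon N$ windows therefore contain more than $\zeta r/2$ points of $V_{j+1}^f\setminus V_j^f$. Discard their nodes as well.

Every remaining node has $|W\setminus B|\le\zeta r$. Its window is thus quiet, with $Q$ the cell of $B$. By (ii), at most $2\varepsilon N$ nodes remain, and the total is at most $5\varepsilon N$. □

### 5.4 From Example Counts to Masses

An *$(\varepsilon,M)$-cover* of a set $A$ is a collection of internal nodes of $T$ whose cells are disjoint subsets of $A$, have mass at most $M/t$ each, and have total mass at least $(1-\varepsilon)\mu(A)$. Covers take over the role of the safe nodes. For use in Section 7, we construct them in regions where $\eta$ is only approximately constant.

**Theorem 6** *Given $d,\beta$ and $\varepsilon\in(0,1)$, there are $M,\delta>0$ such that for every $u>0$ there are $\kappa,c,C>0$ with the following property, for all example distributions and all $p\in[\beta,1-\beta]$. Let $T$ be a greedy tree. Let a pruning $P$ of $T$ and a union $A$ of its leaf cells be chosen from the training set. Except with probability $Ce^{-ct}$, if*

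$$P\text{ has at most }\kappa t\text{ leaves},\qquad\mu(A)\ge u,\qquad\int_A|\eta-p|\,d\mu\le\delta\mu(A), \tag{8}$$

*then $A$ has an $(\varepsilon,M)$-cover by nodes at or below the leaves of $P$.*

*In particular, for pure noise $\mathbb R^d$ has an $(\varepsilon,M)$-cover with probability at least $1-Ce^{-ct}$.*

**Proof** Put $\varepsilon_1=\varepsilon\beta/10$ and choose $\alpha>0$ with $\psi(2\alpha)\le\varepsilon_1^2/4$. Apply Theorem 5 with $\alpha$ in place of $\varepsilon$, obtaining $K$ and an exponent $c_0$. Let $M=K/\varepsilon_1$ and $\delta=\min\{\varepsilon_1,\beta c_0/20\}$. We take $\kappa\le\alpha u/2$ sufficiently small.

Following Vapnik and Chervonenkis (1971), we compare the training sample $S$ with an independent copy $S'$. Write $S(w)$ for the sum of a function $w$ over $S$. Put $w_1=1_A$ and $w_2=|\eta-p|1_A$, and let $a$ be the number of examples of $S\cup S'$ in $A$.

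*(i): The two samples agree.* With exponentially small failure probability, the following holds for all trees $P$ with at most $\kappa t$ leaves and all unions $A$ of leaf cells with $a\ge ut/2$.

- $|S(w)-S'(w)|\le\delta a$ for $w=w_1,w_2$.
- $|S(w)-S'(w)|\le\varepsilon_1a$ for every indicator $w$ that selects a set of classes at each leaf of a forest. Here the forest is rooted at the leaves of $P$ in $A$ and has at most $2\alpha a$ leaves.

To see this, pair the examples of $S$ and $S'$ and condition on the unordered pairs. Each difference is a sum of at most $a$ independent symmetric terms in $[-1,1]$. Its absolute value exceeds $xa$ with probability at most $2e^{-x^2a/2}$. By Lemma 3 there are at most $e^{2\psi(\kappa/2)t}$ choices of $(P,A)$ on the $2t$ points, and at most $e^{\varepsilon_1^2a/4}$ indicators for each. The union bound is at most $6e^{2\psi(\kappa/2)t-\delta^2ut/8}$, which suffices for small $\kappa$.

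Below we use four functions $w_1,\dots,w_4$ with values in $[0,1]$, all determined by $S$. By (4) we may also assume that $|S'(w_i)-t\,\mathbf Ew_i|\le\delta ut$ for each, where the expectation is over a fresh example.

Assume (8), and put $m=t\mu(A)$ and $N=S(w_1)$. Since $\delta\le1/20$, the inequalities above give

$$ut/2\le a\le3m,\qquad N\ge m/2,\qquad S(w_2)\le5\delta m\le10\delta N.$$

*(ii): There are few large nodes in $A$.* For this step condition only on the training attributes. Fix a choice of $(P,A)$ on these points with $N\ge ut/2$ and $S(w_2)\le10\delta N$. The likelihood ratio of the labels in $A$ to independent Bernoulli$(p)$ labels is at most

$$\prod_{x_i\in A}\big(1+|\eta(x_i)-p|/\beta\big)\le e^{10\delta N/\beta}\le e^{c_0N/2}.$$

So the conclusion of Theorem 5, for the roots in $A$, fails with probability at most $Ce^{-c_0ut/4}$. There are at most $e^{\psi(\kappa)t}$ choices of $(P,A)$. For small $\kappa$ we may therefore assume that the subtrees of $T$ rooted at the leaves of $P$ in $A$ have at most $\alpha N$ nodes with more than $K$ training examples.

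*(iii): The cover.* Cut these subtrees at the first nodes with at most $K$ training examples. The resulting forest has at most $\alpha N+\kappa t\le2\alpha a$ leaves. Let $A_1$ be the union of the cells of those that are leaves of $T$. Let $A_2$ be the union of the other leaf cells whose mass exceeds $M/t$.

Let $w_3$ indicate that an example lies in $A_1$ and is misclassified by $T$, and put $w_4=1_{A_2}$. By (i), both functions satisfy $t\,\mathbf Ew\le S(w)+4\varepsilon_1m$.

We have $S(w_3)=0$ and $\mathbf Ew_3\ge\beta\mu(A_1)-\delta\mu(A)$. Hence $\mu(A_1)\le5\varepsilon_1\mu(A)/\beta$. The set $A_2$ consists of at most $m/M$ cells, so $S(w_4)\le Km/M=\varepsilon_1m$ and $\mu(A_2)\le5\varepsilon_1\mu(A)$. Thus $\mu(A_1\cup A_2)\le\varepsilon\mu(A)$, and the remaining leaves of the forest form the cover.

For pure noise, let $P$ be a single leaf and $u=1$. The values $t<1/\kappa$ are absorbed into $C$. □

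## 6. A Probabilistic Analysis of REP on Greedy Trees

### 6.1 Bounding the Pruning Probability and the Size

We first measure how much a cover lowers the error on the pruning set. Take $M$ from Theorem 6 with $\varepsilon=\beta/8$, and define

$$\Lambda=\Lambda(d,\beta)=\frac1{48M},\qquad c_1=\min\Big\{\frac\beta8,\frac1{32\sqrt{12M}}\Big\}.$$

**Lemma 7** *Fix a $(\beta/8,M)$-cover of $A$. Let the pruning examples be pure noise with $p\in[\beta,1-\beta]$, and suppose that $\lambda=n/t$ satisfies $\lambda(2p-1)^2\le\Lambda$. Label each node of the cover by its pruning majority, and use any fixed classifier on the rest of $A$. Then the expected number of errors in $A$ is at most*

$$n\mu(A)\Big(\min\{p,q\}-\frac{c_1}{\sqrt{1+\lambda}}\Big).$$

**Proof** By symmetry assume $b=p-q\ge0$. A node with $m\ge1$ pruning examples makes $m(q-\theta_m)$ errors in expectation, where

$$\theta_m=\tfrac12\big(\mathbf E|D_m|/m-b\big)\ge0$$

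and $D_m$ is a sum of $m$ independent signs with mean $b$. In particular $\theta_1=q\ge\beta$.

We claim that $\mathbf E|D_m|\ge\sqrt{m/3}$. For fair signs this follows from Hölder's inequality, since the second moment is $m$ and the fourth is at most $3m^2$. A biased sign can be generated by forcing it to $+1$ with probability $b$ and otherwise choosing it fairly. For a symmetric variable $Z$, the function $x\mapsto\mathbf E|x+Z|$ is nondecreasing in $|x|$. Hence forcing signs cannot decrease $\mathbf E|D_m|$, and the claim follows.

An example that falls in a node of the cover shares it with at most $\lambda M$ other examples on average. With probability at least $1/2$, the node thus holds at most $m_*=1+2\lambda M$ examples. An example outside the cover is misclassified with probability at most $q+b$. The cover has at least half the mass of $A$, so the expected error count is at most $n\mu(A)(q-g)$, where

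$$g=\tfrac14\min_{1\le m\le m_*}\theta_m-\beta b/8.$$

If $\lambda M<1/2$, the minimum is $\theta_1$, and $g\ge\beta/8$.

Otherwise $m_*\le4\lambda M$. Put $z=(12\lambda M)^{-1/2}$. The hypothesis gives $b\le z/2$, so $\theta_m\ge z/4$ for $m\le m_*$. Hence $g\ge z/16-z/32=z/32$. In both cases $g\ge c_1/\sqrt{1+\lambda}$. □

We can now prove the main result. Probabilities refer to both samples.

**Theorem 8** *There are $c,C>0$, depending only on $d$ and $\beta$, with the following property. Let REP be applied to a greedy tree on pure noise, where $1/2\le p\le1-\beta$ and $n(2p-1)^2\le\Lambda t$. Put $\nu=\min\{n,t\}$. Then*

$$\mathbf{Pr}\{L\le c\nu\}\le Ce^{-c\nu}\qquad\text{and}\qquad p^\nu\le\mathbf{Pr}\{L=1\}\le Ce^{-c\nu}.$$

**Proof** By Theorem 6, $\mathbb R^d$ has a $(\beta/8,M)$-cover except with probability exponentially small in $t$. Condition on a training set for which it does. Cutting $T$ at the nodes of the cover gives a pruning, and REP does at least as well on the pruning set.

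By Lemma 7, Lemma 2 therefore applies with $g=c_1/\sqrt{1+n/t}$. Here $g^2n\ge c_1^2\nu/2$. Taking $s=g^2n/(4\ln8)$ proves the first inequality. The upper bound on $\mathbf{Pr}\{L=1\}$ follows once we take $C\ge e$.

For the lower bound, $L=1$ whenever all training examples are positive, and also whenever all pruning examples are positive. □

### 6.2 The Exact Exponent for Small Pruning Sets

When $n/t$ is small, the lower bound $p^n$ has the correct exponential rate.

**Theorem 9** *Given $d,\beta$ and $\varepsilon>0$, there are $\lambda_0,C>0$ with the following property. For a greedy tree on pure noise with $1/2\le p\le1-\beta$, for $n\le\lambda_0t$, and for all $s\ge1$,*

$$p^n\le\mathbf{Pr}\{L\le s\}\le C\,8^s(p+\varepsilon)^n.$$

*In particular, $\mathbf{Pr}\{L=1\}^{1/n}\to p$ when $n\to\infty$ and $n/t\to0$.*

**Proof** The lower bound was shown above. Choose $\gamma\in(0,1/2)$ whose binary entropy is at most $\ln(1+\varepsilon)$. Choose $\varepsilon'>0$ with $(2\varepsilon')^\gamma\le1/4$. Theorem 6 gives an $(\varepsilon',M')$-cover except with probability $Ce^{-ct}$. With $\lambda_0=\min\{\varepsilon'/M',c/\ln2\}$, this probability is at most $C2^{-n}$.

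Reveal the pruning examples one at a time. Call an example *bad* if it falls outside the cover or in a node of the cover that is already occupied. Given the past, this has probability at most $\varepsilon'+nM'/t\le2\varepsilon'$. So more than $\gamma n$ examples are bad with probability at most $2^n(2\varepsilon')^{\gamma n}\le2^{-n}$.

Otherwise, labeling each occupied node of the cover by its first example gives a labeled pruning with at most $\gamma n$ errors. The output of REP then has at most $\gamma n$ errors too.

If also $L\le s$, the label vector of the pruning set is within Hamming distance $\gamma n$ of one of at most $8^s$ vectors, which are determined by $T$ and the attribute values. By the choice of $\gamma$, there are at most $8^s(1+\varepsilon)^n$ such label vectors. Each has probability at most $p^n$. Adding the three bounds and using $p\ge1/2$ completes the proof. □

### 6.3 Limitations of the Analysis

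The size bound of Theorem 8 needs both a condition on $n(2p-1)^2/t$ and a condition on the growing rule. This is so even for one uniform attribute, the setting in which Elomaa and Kääriäinen proved that the unpruned tree has linear size.

**Theorem 10** *Let $X$ be uniform on $[0,1)$, let the data be pure noise, and place thresholds at midpoints. Then $L/t\to0$ in probability as $t\to\infty$ in each of the following cases.*

*(a) The tree is greedy, $1/2\le p\le1-\beta$, and $n(2p-1)^2/t\to\infty$. Here $p$ may vary with $t$.*

*(b) The tree cuts off the maximal runs of equal labels one by one from left to right, $p\in(1/2,1)$ is fixed, and $n/t$ is bounded away from zero.*

**Proof** Put $b=p-q$. Associate with each training point the gap between it and the preceding point, or between it and 0 for the first point. Each gap length has density at most $t$. Every leaf contains at least half of the gap of its first point.

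(a) Let $Z$ count the leaves of $T$ that receive more negative than positive pruning examples. By the exponential Markov inequality, a leaf of mass $w$ does so with probability at most

$$(1-w+2w\sqrt{pq})^n\le e^{-nwb^2/2}.$$

Summing over the gaps gives $\mathbf EZ\le4t^2/(nb^2)=o(t)$.

A subtree retained by REP is strictly more accurate on the pruning set than a positive leaf. Hence every internal node of the output is an ancestor of one of these $Z$ leaves. A leaf has at most $K$ ancestors with at most $K$ training examples. By Theorem 5, $L\le1+\varepsilon t+KZ$ with probability tending to 1. Since $\varepsilon$ is arbitrary, the claim follows.

(b) Fix $a>0$. The number of gaps shorter than $a/(12t)$ has mean at most $at/12$, and moving one point changes it by at most 2. By (4), it is at most $at/6$ with probability tending to 1.

For large $t$, a pruning with more than $at$ leaves retains at least $at/3$ original negative leaves. Their mass is then at least $a^2/144$, so its error probability is at least $q+ba^2/144$. This tree has at most $2t$ labeled prunings. By (4) and a union bound, with probability tending to 1 all those with more than $at$ leaves make more errors on the pruning set than the positive leaf. □

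Part (a) shows that $\Lambda$ cannot be replaced in the size bound by any quantity tending to infinity. It does not decide whether linear growth, with a smaller slope, persists on pure noise for every fixed $p$ and every fixed ratio $n/t$. We leave this open. Our constants come from the rapidly growing scales in (6) and are not of practical size.

The open case disappears if REP may also relabel the original leaves. In the proof of Lemma 7, the leaves outside the cover can then take their majority labels, which removes the term $\beta b/8$. Since $\theta_m\ge q^m$, we get $g\ge\beta^{m_*}/4$. For that variant, Theorem 8 thus holds whenever $n/t$ is bounded, with constants that also depend on the bound.

## 7. Linear Growth with Relevant Attributes

Elomaa and Kääriäinen motivate the pure noise model as a description of the lower levels of a tree. Theorem 6 lets us make this precise.

Say that greedy growing *resolves* a distribution if prunings $P_t$ with $o(t)$ leaves can be chosen from the training set so that

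$$\rho_t=\int|\hat\eta_t-\eta|\,d\mu\to0\quad\text{in probability}.$$

Here $\hat\eta_t(x)$ is the mean training label in the leaf of $P_t$ containing $x$. Predicting by the training majority in $P_t$ has excess error at most $2|\hat\eta_t-\eta|$ at each point. So a pruning of sublinear size already approaches the Bayes error.

**Theorem 11** *Suppose that greedy growing resolves the distribution and that $n/t\to\lambda\in(0,\infty)$. Suppose also that the support of $\eta(X)$ contains a point $p\in[\beta,1-\beta]$ with $\lambda(2p-1)^2<\Lambda(d,\beta)$. Then $\mathbf{Pr}\{L\ge at\}\to1$ for some $a>0$.*

**Proof** Take $\delta$ from Theorem 6 with $\varepsilon=\beta/8$. Put

$$g=\frac{c_1}{\sqrt{2+\lambda}},\qquad\delta'=\min\{\delta,g/4\},\qquad u=\tfrac12\mu\{|\eta-p|<\delta'/4\}>0,$$

and let $A=\{|\hat\eta_t-p|\le\delta'/2\}$. With probability tending to 1 we have $\rho_t\le u\delta'/4$. Then Markov's inequality gives $\mu(A)\ge u$, and $\int_A|\eta-p|\,d\mu\le\delta'\mu(A)$. By Theorem 6 we may also assume that $A$ has a $(\beta/8,M)$-cover. Condition on such a training set.

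Consider the pruning that agrees with $P_t$ outside $A$, where it uses the training majorities. Inside $A$ it cuts $T$ at the cover and uses the pruning majorities. Outside $A$, its expected error count exceeds that of the Bayes classifier by at most $2n\rho_t$.

Inside $A$, couple the pruning labels with pure noise labels so that at most $n\delta'\mu(A)$ of them differ in expectation. By Lemma 7, for large $t$ the expected error count in $A$ is at most $n\mu(A)(\min\{p,1-p\}-g+\delta')$. That of the Bayes classifier is at least $n\mu(A)(\min\{p,1-p\}-\delta')$.

The total expected error count is therefore at most

$$n\big(R^*+2\rho_t-(g-2\delta')\mu(A)\big)\le n(R^*-gu/4).$$

Apply Lemma 2 with $s=at$ for a sufficiently small $a$. □

The hypothesis holds for generalized additive models. Consistency results of this kind are known (Kalai, 2004; Klusowski & Tian, 2024). We give the version we need, using Kalai's covariance argument.

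**Lemma 12** *Suppose that $\eta=G\circ F$, where $G$ is nondecreasing and 1-Lipschitz, $F(x)=\sum_jF_j(x_j)$, and each $F_j(X_j)$ is integrable. Then greedy growing resolves the distribution.*

**Proof** Cut $T$ at depth $k$, let $\eta_k$ be the average of $\eta$ on each leaf cell, and put $v_k=\int(\eta-\eta_k)^2d\mu$. The sequence $v_k$ is nonincreasing. Since $(G(z)-G(z'))(z-z')\ge(G(z)-G(z'))^2$, the covariance of $\eta$ and $F$ in a cell is at least the variance of $\eta$ there. Hence $\int(\eta-\eta_k)F\,d\mu\ge v_k$.

Approximate $F$ within $\varepsilon$ in $L^1(\mu)$ by a constant plus a finite linear combination of indicators $1\{x_j\le z\}$. Let $V>0$ bound the sum of the absolute coefficients of the indicators. One of the corresponding half-spaces $H$ then satisfies

$$\Big|\int_H(\eta-\eta_k)\,d\mu\Big|\ge(v_k-\varepsilon)/V.$$

In each leaf cell let $\Delta$ be the centered label sum of (2) for the part in $H$. It is zero if the cell is pure or if $H$ does not divide its examples. For fixed $k$, the uniform law of large numbers over boxes gives $\sum|\Delta|/t\ge(v_k-\varepsilon)/V-o(1)$ in probability. By (2) and the Cauchy–Schwarz inequality, the gains at depth $k$ sum to at least $(\sum|\Delta|)^2/t$.

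All gains in $T$ sum to at most $t$. Applying the last estimate at depths $0,\dots,k-1$ thus gives $v_k\le\varepsilon+V/\sqrt k+o(1)$. The same uniform law shows that, for fixed $k$, the training means differ from $\eta_k$ by $o(1)$ in $L^1(\mu)$. Since $\varepsilon$ is arbitrary, letting $k$ grow sufficiently slowly with $t$ gives the required prunings. □

**Corollary 13** *Let the distribution be as in Lemma 12, and let $n/t\to\lambda\in(0,\infty)$. The pruned tree has $\Theta(t)$ leaves with probability tending to 1 in each of the following cases:*

- *$R^*>0$ and $\lambda$ is below a positive constant depending on the distribution;*
- *the support of $\eta(X)$ contains $1/2$, and $\lambda$ is arbitrary.*

**Proof** If $R^*>0$, the support of $\eta(X)$ meets $(0,1)$. Apply Theorem 11 at such a point, or at $p=1/2$ in the second case. The bound $L\le t$ always holds. □

For $d=1$, Lemma 12 covers every measurable $\eta$. The second case of the corollary includes every nonconstant logistic or probit model with nondegenerate Gaussian attributes. For these models, linear growth holds in particular for the customary splits that reserve one third or one tenth of the data for pruning.

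## 8. Related Work

Other analyses of pruning have concentrated on generalization. Kearns and Mansour (1998) give a bottom-up method whose error is close to that of the best small pruning. Kääriäinen, Malinen, and Elomaa (2004) use Rademacher penalties to bound the error of prunings obtained with REP. Leboeuf, LeBlanc, and Marchand (2020) obtain generalization bounds by counting the partitions that trees can realize, and Lemma 3 is an elementary count of that kind.

On noise, greedy splits tend to fall near the ends of an attribute's range. This end-cut preference was described by Breiman, Friedman, Olshen, and Stone (1984). It has been quantified by Cattaneo, Klusowski, and Tian (2022) and by Xu, Cai, and Tan (2026). It is the reason that we could not assume balanced splits. Its mechanism, that prefixes of many different lengths each have a chance of a large deviation, also underlies event (b) in Lemma 4.

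The choice of a stable scale in (7) is the increment argument familiar from regularity lemmas (Szemerédi, 1978). The view that a monotone sequence of boxes cannot avoid random obstacles at all scales was suggested by the absence of directed fractal percolation (Chayes, 1995).

## 9. Conclusion

We have bounded the pruning probability of greedy trees on pure noise directly in terms of the sample sizes. When $n(2p-1)^2\le\Lambda t$, the exponent has order $\min\{n,t\}$, and the same bound holds for the event that fewer than a proportional number of leaves survive. For small pruning sets we have found the exact exponent. For generalized additive models whose class probabilities come arbitrarily close to one half, REP yields trees of linear size at every fixed ratio of the sample sizes, although prunings of sublinear size approach the Bayes error.

It remains to settle pure noise with $p\ne1/2$ at every fixed ratio, to obtain constants of realistic size, and to treat other criteria such as the gain ratio.
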